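\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{NP-hardness of data-driven LTI output-feedback stabilization of MIMO systems from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-minimal states built from past inputs and outputs reduce data-driven output-feedback design to a state-feedback problem. Under measurement noise, this reduction yields lossless convex conditions when the order $n$, the lag $\ell$ and the number of outputs $p$ satisfy $p\ell=n$. This note shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficient method removes this restriction, even approximately. We consider strictly proper discrete-time systems of known order and one given record with bounded measurement noise. We assume that the rank condition and informativity for quadratic stabilization would still hold if the noise bound were $\gamma$ times larger. If $p\ell=n$ and $\gamma\geq2$, a stabilizing controller can be computed in polynomial time. If $p\ell>n$, it is NP-hard to compute an LTI controller, of any order, that stabilizes just the data-generating system, even when $\gamma$ is exponential in the record length. Two inputs and two outputs suffice when $\ell$ is an upper bound on the lag, and three of each when $\ell$ is the exact lag. The result is a worst-case one: the hard records contain pulses of exponentially different amplitudes.
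\end{abstract}

\section{Introduction}
Direct data-driven control computes controllers from measured trajectories without first fitting a model. For linear time-invariant (LTI) systems with measured state, the theory is well developed. Exact data lead to linear matrix inequalities (LMIs) for stabilization \cite{Willems05,Persis20,vanWaarde20}. For noisy data, the matrix S-lemma \cite{vanWaarde22} and Petersen's lemma \cite{Bisoffi22} give LMIs that are \emph{lossless}: they are feasible precisely when one gain and one quadratic Lyapunov function work for all systems consistent with the data.

When only outputs are measured, one uses a window of past inputs and outputs as a non-minimal state \cite[Sec.~VI]{Persis20}. For exact data, the resulting data matrix can have full row rank only if $p\ell=n$, where $p$ is the number of outputs, $\ell$ the lag and $n$ the order. This relation holds for single-output systems and for full state measurements, but it can fail for multi-input multi-output (MIMO) systems. Alsalti, Lopez and M\"uller \cite{Alsalti25} removed the restriction for exact data by selecting linearly independent rows. For noisy data, they proposed to apply a truncated singular value decomposition first and then a robust state-feedback design.

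How much of the information in noisy data can such a procedure use? If $p\ell=n$, nothing needs to be lost. Necessary and sufficient LMIs are known for equation errors \cite{vanWaarde24} and for measurement noise \cite{Li24}. For $p\ell>n$, Li et al.\ \cite{Li24} obtain a sufficient condition by connecting an auxiliary system in parallel. The relation $p\ell=n$ reappears in recent work on output regulation \cite{Bisoffi26}. Kristovi\'c et al.\ \cite{Kristovic26} give non-conservative conditions for $p\ell\geq n$ in a different setting, with a disturbance in an autoregressive model and a realization restricted to a subspace determined by the data. To our knowledge, it has remained open whether, under measurement noise, a tractable design for $p\ell>n$ can be lossless, or at least lossless up to a moderate factor in the noise level. We answer this question in the negative, assuming $\mathrm{P}\neq\mathrm{NP}$.

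Known hardness results in control typically constrain the controller, as in static output feedback \cite{Blondel97,Lofberg26,Ahmadi26}, or prescribe a structured uncertainty set \cite{Nemirovskii93}. Here the controller order is free, the noise obeys one norm bound, and only the true system has to be stabilized. The difficulty lies in using the known order. Our proof draws on three earlier ideas: weights or missing entries make low-rank approximation hard \cite{Gillis11}, divisibility of polynomials can encode combinatorial choices \cite{Plaisted84}, and deciding which of two instances is solvable is hard even if exactly one is \cite{Even84}. What is new is that these effects can be produced by one trajectory of a $2\times2$ system with an unweighted noise bound, and that every stabilizing LTI controller reveals the answer.

The contributions of this note are threefold. All concern strictly proper systems of known order. (i)~We pose the design problem with a margin $\gamma$ between the actual noise level and the level up to which the data are informative. For $p\ell=n$ and $\gamma\geq2$, we deduce from \cite{Li24} that it is solvable in polynomial time. (ii)~As the main result, we prove that for $p\ell>n$ it is NP-hard even if $\gamma$ is exponential in the record length. This holds for $2\times2$ systems when $\ell$ is an upper bound on the lag. (iii)~We extend the result to $3\times3$ systems with exactly known lag and to random noise. We also show that certifying informativity and approximating the best model of a given order are hard for the same margins.

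Section~\ref{sec_prelim} fixes the notation and states the problem. Section~\ref{sec_easy} treats the case $p\ell=n$, and Section~\ref{sec_hard} proves the main result. Extensions, an example and a discussion follow in Sections~\ref{sec_ext}--\ref{sec_conc}.

\section{Notation \& Preliminaries}\label{sec_prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i$ for the $i$-th largest singular value and $e_j$ for the $j$-th unit vector. The vector $w_{[i,j]}$ stacks $w_i,\dots,w_j$, and $\mathscr{H}_L(w)$ is the Hankel matrix with columns $w_{[t,t+L-1]}$. An input is persistently exciting of order $L$ if this matrix has full row rank.

We consider systems
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\label{eq_sys}
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t\in\mathbb{R}^p$. The lag is the observability index. A \emph{trajectory} is an input-output sequence generated from some initial state. An LTI controller
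\begin{equation}
\zeta_{t+1}=A_c\zeta_t+B_cy_t,\qquad u_t=C_c\zeta_t+D_cy_t\label{eq_ctrl}
\end{equation}
\emph{stabilizes} \eqref{eq_sys} if the closed-loop matrix is Schur stable.

We are given a record $\{u^d_t,y^d_t\}_{t=0}^{N-1}$, the order $n$ and an upper bound $\ell$ on the lag. Define
\[
\xi_t=\begin{bmatrix}u_{[t-\ell,t-1]}\\ y_{[t-\ell,t-1]}\end{bmatrix},\qquad
H=\begin{bmatrix}\mathscr{H}_{\ell+1}(u^d)\\ \mathscr{H}_{\ell+1}(y^d)\end{bmatrix},
\]
and let $U_0,\Xi_0,Y_0$ have the columns $u^d_t,\xi^d_t,y^d_t$ for $\ell\leq t\leq N-1$. For exact and sufficiently exciting data, $\begin{bsmallmatrix}U_0\\ \Xi_0\end{bsmallmatrix}$ has rank $m(\ell+1)+n$ \cite[Lemma~1]{Alsalti25}.

Let $\mathscr{S}(\delta)$ be the set of systems \eqref{eq_sys} of order $n$ that are \emph{consistent at level $\delta$}. This means that, for some $E$ with $\|E\|\leq\delta$, every column of $H-E$ is a trajectory of the system. This is the noise model of \cite{Li24} with the bound $EE^\top\preceq\delta^2I$. The data are \emph{informative at level $\delta$} (for quadratic stabilization) if there are $K$ and $P\succ0$ such that
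\begin{equation}
\xi_{t+1}^\top P\xi_{t+1}<\xi_t^\top P\xi_t\label{eq_lyap}
\end{equation}
for every system in $\mathscr{S}(\delta)$ and each of its trajectories on $[t-\ell,t]$ with $u_t=K\xi_t$ and $\xi_t\neq0$.

\begin{assumption}\label{asmp}
For a noise bound $\varepsilon>0$ and a margin $\gamma\geq1$, the following hold.
\begin{itemize}
\item[(a)] The record is a trajectory of a minimal system \eqref{eq_sys} of order $n$ and lag at most $\ell$, plus measurement noise whose contribution to $H$ has norm at most $\varepsilon$.
\item[(b)] $\sigma_{m(\ell+1)+n}\left(\begin{bsmallmatrix}U_0\\ \Xi_0\end{bsmallmatrix}\right)>\gamma\varepsilon$.
\item[(c)] The data are informative at level $\gamma\varepsilon$.
\end{itemize}
\end{assumption}

Part (b) is the separation of singular values used in \cite[Sec.~V]{Alsalti25}. Part (c) says that a robust controller would exist even if the noise bound were $\gamma$ times larger. Increasing $\gamma$ therefore makes the following problem easier.

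\begin{problem}\label{prob}
Given $n,\ell,\varepsilon$ and a record satisfying Assumption~\ref{asmp}, compute a controller \eqref{eq_ctrl}, of any order, that stabilizes the system which generated the record.
\end{problem}

Algorithms receive and return rational numbers in binary. They need not check Assumption~\ref{asmp} or provide a certificate. We call Problem~\ref{prob} NP-hard if a polynomial-time algorithm for it yields one for every problem in NP.

We will use the following consequence of Ostrowski's theorem on the continuity of roots.
\begin{lemma}[{\cite[App.~A]{Ostrowski73}}]\label{lem_roots}
Let two monic polynomials of degree $j$ have coefficients of modulus at most $\Gamma\geq1$ that differ by at most $\varrho$. Then their roots, counted with multiplicity, can be paired so that paired roots differ by at most $4j\Gamma\varrho^{1/j}$.
\end{lemma}

\section{Tractability of the case $p\ell=n$}\label{sec_easy}
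The window evolves as $\xi_{t+1}=F\xi_t+Gu_t+Ly_t$, where $F$ is a block shift with $F^\ell=0$, and $G,L$ insert the newest samples. Define
\[
\mathscr{Z}(\delta)=\{Z:\|(I+ZZ^\top)^{-1/2}(Y_0-Z\Xi_0)\|\leq\delta\}.
\]
With $\mathscr{Y}_\delta=L(Y_0Y_0^\top-\delta^2I)L^\top$, let $\mathscr{M}_\delta(Q,W)$ be the symmetric matrix
\[
\begin{bmatrix}
Q+\mathscr{Y}_\delta & -FQ-GW & LY_0\Xi_0^\top\\
\star & Q & Q\\
\star & \star & \Xi_0\Xi_0^\top-\delta^2I
\end{bmatrix}.
\]

\begin{theorem}[{\cite[Lemma~6]{Li24}}]\label{thm_Li}
Let $\Xi_0\Xi_0^\top\succ\delta^2I$ and $\mathscr{Z}(\delta)\neq\emptyset$. There is a gain $K$ for which the matrices $F+LZ+GK$, $Z\in\mathscr{Z}(\delta)$, have a common quadratic Lyapunov function if and only if $\mathscr{M}_\delta(Q,W)\succ0$ is feasible. Every solution gives such a gain as $K=WQ^{-1}$.
\end{theorem}

To compare the two cases in the same model of computation, we verify that this LMI can be solved in polynomial time.

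\begin{theorem}\label{thm_easy}
If $p\ell=n$ and $\gamma\geq2$, Problem~\ref{prob} is solvable in polynomial time.
\end{theorem}
\begin{proof}
Each recursion $y_t=Z\xi_t$ has a realization in observer form of order $p\ell=n$, in which every value of $\xi_t$ occurs. Projecting $H$ onto the orthogonal complement of its trajectories shows that it belongs to $\mathscr{S}(\delta)$ exactly when $Z\in\mathscr{Z}(\delta)$. The true system is of this form, with $Z\in\mathscr{Z}(\varepsilon)$. Assumption~\ref{asmp}(b) gives $\Xi_0\Xi_0^\top\succ4\varepsilon^2I$. By Assumption~\ref{asmp}(c) and Theorem~\ref{thm_Li}, $\mathscr{M}_{2\varepsilon}(Q,W)\succ0$ for some $Q,W$.

Let $Q_0=\sum_{i=0}^{\ell-1}4^iF^i(F^i)^\top$ and $\mu=4^{-\ell-1}\varepsilon^2$. Then $I\preceq Q_0\preceq4^\ell I$ and $4FQ_0F^\top\preceq Q_0$, so that
\[
\mathscr{M}_\varepsilon(Q+\mu Q_0,W)\succeq
\begin{bsmallmatrix}\mu Q_0&-\mu FQ_0&0\\ \star&\mu Q_0&\mu Q_0\\ \star&\star&3\varepsilon^2I\end{bsmallmatrix}\succeq\tfrac{\mu}{4}I.
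\]
For the last inequality, the upper left $2\times2$ block dominates $\frac{\mu}{2}\operatorname{diag}(Q_0,Q_0)$, and $2v^\top Q_0w\geq-\frac14v^\top Q_0v-4w^\top Q_0w$ for all $v,w$.

Moreover, every solution of $\mathscr{M}_\varepsilon\succ0$ has $0\prec Q\prec\Xi_0\Xi_0^\top$. This bounds the diagonal blocks, and hence $W$. The feasible set thus contains a ball and lies in a ball whose radii have polynomially many bits. The ellipsoid method \cite{GLS88} finds a rational solution in polynomial time.

With $K=WQ^{-1}$, use the controller $\zeta_{t+1}=F\zeta_t+Gu_t+Ly_t$, $u_t=K\zeta_t$. Then $\zeta_t=\xi_t$ for $t\geq\ell$, so $\xi_t\to0$ by Theorem~\ref{thm_Li} and $x_t\to0$ by observability.
\end{proof}

\section{Hardness of the case $p\ell>n$}\label{sec_hard}
We construct a system containing two unknown polynomials. The record reveals their product, but only two coefficients of one factor. Recovering that factor is a subset sum problem, and its value at $1$ determines the sign of the required feedback.

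Let $k\geq2$ and $a_1=-1$, and let $a_2,\dots,a_k$ and $\rho$ be even integers. A set $S\subseteq\{1,\dots,k\}$ is a \emph{solution} if $\sum_{i\in S}a_i=\rho$. By parity, no solution contains $1$. For any set $S$, define
\[
g_S(q)=\prod_{i\in S}(1+a_iq),\qquad f_S(q)=\prod_{i\notin S}(1+a_iq).
\]
The product $\pi=g_Sf_S$ does not depend on $S$. We denote the coefficients of these polynomials by $g_i,f_i,\pi_i$, and set them to zero for $i\notin[0,k]$. For each polynomial, the absolute values of the coefficients sum to at most $M=\prod_i(1+|a_i|)$. If $1\notin S$, then
\begin{equation}
f_S(1)=\pi(1)=0,\qquad 1\leq|g_S(1)|\leq M.\label{eq_at1}
\end{equation}

Set $\ell=4k+6$, $c=\ell-k$, $r=\ell-2k-1$ and $n=\ell+1$. Let $J\in\mathbb{R}^{\ell\times\ell}$ be the shift with $Je_j=e_{j-1}$ and $Je_1=0$. For a positive integer $\tau$, the system $\Sigma_S$ has state $(s,v)\in\mathbb{R}\times\mathbb{R}^\ell$, two inputs and two outputs, and is given by
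\begin{equation}
\begin{aligned}
s_{t+1}&=s_t+\tau^{-1}h^\top v_t, & y_{1,t}&=s_t,\\
v_{t+1}&=Jv_t+e_\ell u_{1,t}+\tau^{-1}b\,u_{2,t}, & y_{2,t}&=e_1^\top v_t,
\end{aligned}\label{eq_plant}
\end{equation}
where $h=\sum_{i=0}^kg_ie_{c-i}$ and $b=\sum_{i=0}^kf_ie_{c+i}$. Thus $p\ell=2\ell>n$. The first $r$ entries of $h$ vanish and, for $i\geq0$,
\begin{equation}
h^\top J^ie_\ell=g_{i-k},\qquad h^\top J^ib=\pi_i.\label{eq_markov}
\end{equation}
In the \emph{rescaled signals} $(u_1,u_2/\tau,\tau y_1,y_2)$, the system becomes \eqref{eq_plant} with $\tau=1$, which we denote by $\overline\Sigma_S$. We write $\Sigma^0=(A^0,B^0,C^0)$ for \eqref{eq_plant} with $h=b=0$.

Next we define the record, without reference to any solution. Let $t_1=16\ell$, $t_2=t_1+2k+2$ and $N=t_1+c$. The only nonzero samples of $u^d$ and $y_2^d$ are
\begin{equation}
\begin{aligned}
u^d_{1,4\ell}&=\tau, & u^d_{2,8\ell}&=\tau, & y^d_{2,r-1}&=\tau^2,\\
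u^d_{1,t_2}&=\tau^2, & u^d_{2,t_1}&=\tau^3, & y^d_{2,5\ell}&=\tau.
\end{aligned}\label{eq_data1}
\end{equation}
The first output starts at $y^d_{1,0}=\tau$ and has the increments
\begin{equation}
\frac{y^d_{1,t+1}-y^d_{1,t}}{\tau}=
\begin{cases}
\pi_i, & t=t_1+1+i,\ 0\leq i\leq k,\\
1, & t=N-3,\\
\rho, & t=N-2,\\
0, & \text{otherwise.}
\end{cases}\label{eq_data2}
\end{equation}
Because of the two isolated pulses of height $\tau$, the input is persistently exciting of order $4\ell\geq\ell+n+1$, as required in \cite{Alsalti25}.

\begin{lemma}\label{lem_true}
If $S$ is a solution, the record satisfies Assumption~\ref{asmp}(a) with the system $\Sigma_S$ and $\varepsilon=4MN$. The noise affects only the outputs, and its entries have modulus at most $2M$.
\end{lemma}
\begin{proof}
For zero input, $(y_{1,0},y_{2,[0,\ell-1]})=(s_0,v_0)$. Hence $\Sigma_S$ is observable with lag at most $\ell$. Its eigenvalues are $0$ and $1$, with left eigenspaces spanned by $(0,e_\ell^\top)$ and $(\tau,h^\top(I-J)^{-1})$. Multiplying these by the first column of $B$ gives $1$ and $g_S(1)\neq0$. Hence $\Sigma_S$ is controllable.

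Apply $u^d$ from $(s_0,v_0)=(\tau,\tau^2e_r)$ and use superposition and \eqref{eq_markov}. The initial state produces $y_1\equiv\tau$ and $y_{2,r-1}=\tau^2$. The pulse at $t_1$ produces the increments $\tau\pi_i$ of $y_1$. The pulse at $t_2$ produces the increments $\tau g_i$ at $t=N-3+i$, of which the record contains only $\tau g_0=\tau$ and $\tau g_1=\tau\rho$. Neither pulse reaches $y_2$ before time $N$. The pulse at $4\ell$ produces $y_{2,5\ell}=\tau$.

Three contributions remain, and we treat them as noise. The pulse at $4\ell$ adds partial sums of the $g_i$ to $y_1$. The pulse at $8\ell$ adds partial sums of the $\pi_i/\tau$ to $y_1$ and the values $f_i$ to $y_2$. Each is bounded by $M$. The Frobenius norm of their contribution to $H$ is therefore at most $4MN$.
\end{proof}

Now fix an integer level $\delta\geq1$, and let $\Lambda$ be the bit length of $(a_1,\dots,a_k,\rho,\delta)$. From here on, $O(x)$ denotes a quantity of norm at most $2^{\operatorname{poly}(\Lambda)}x$, and ``$\tau$ large'' means $\tau\geq2^{\operatorname{poly}(\Lambda)}$. The polynomials are universal. They do not depend on the instance, on $\tau$ or on the consistent system under consideration. In particular, $\delta$, $M$ and $N$ are $O(1)$. Since $N=67k+102$, a product of at most $N$ factors that are $O(1)$ is again $O(1)$.

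The next lemma is the key step. It shows that every consistent system comes from a solution, however large $\delta$ is.

\begin{lemma}\label{lem_struct}
Let $\tau$ be large and $\eta=\tau^{-1/(2k)}$. Then
\begin{itemize}
\item[(i)] $\sigma_{m(\ell+1)+n}\left(\begin{bsmallmatrix}U_0\\ \Xi_0\end{bsmallmatrix}\right)>\delta$;
\item[(ii)] in the rescaled signals, every system in $\mathscr{S}(\delta)$ has a realization whose matrices are within $O(\eta)$ of those of $\overline\Sigma_S$ for some solution $S$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a window $w=(u_{[0,\ell]},y_{[0,\ell]})$, let
\[
\Pi w=(u_{[0,\ell]},\,y_{1,0},\,y_{2,[0,\ell-1]})\in\mathbb{R}^{m(\ell+1)+n}.
\]
These entries are coordinates on the length-$(\ell+1)$ trajectories of $\Sigma^0$. Let $V^0$ be the basis matrix of this space with $\Pi V^0=I$. Before time $t_1$, the record is a trajectory of $\Sigma^0$.

The column of $H$ that starts at time $\ell$ has only one nonzero coordinate, $y_{1,0}=\tau$. Subtract it from the columns that start at $4\ell-j$ and $8\ell-j$ for $0\leq j\leq\ell$, and at $5\ell-j$ for $0\leq j<\ell$. This gives $\tau$ times each of the other basis vectors. Hence
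\begin{equation}
HR=\tau V^0\quad\text{for some }R=O(1).\label{eq_R}
\end{equation}
The rows of $\Pi H$ are rows of $\begin{bsmallmatrix}U_0\\ \Xi_0\end{bsmallmatrix}$, and $\Pi HR=\tau I$. The singular value in (i) is thus at least $\tau/\|R\|>\delta$.

(ii) Let $(A,B,C)\in\mathscr{S}(\delta)$, with noise matrix $E$.

\emph{Step 1: the system is close to $\Sigma^0$.} The columns of $(H-E)R/\tau=V^0+O(1/\tau)$ are $m(\ell+1)+n$ linearly independent trajectories. A system of order $n$ has no more than this many, so they span all its trajectories of length $\ell+1$. It follows that $(u_{[0,\ell]},x_0)\mapsto\Pi w$ is a bijection, and that every such trajectory satisfies
\begin{equation}
w=\big(V^0+O(1/\tau)\big)\Pi w.\label{eq_graph}
\end{equation}
We may therefore use $(y_{1,0},y_{2,[0,\ell-1]})$ of the zero-input response as state coordinates $(s,v)$. Then $C=C^0$. The state $Ax_0$ equals $(y_{1,1},y_{2,[1,\ell]})$ of the same response, so \eqref{eq_graph} gives $A=A^0+O(1/\tau)$.

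Likewise, each column of $B$ equals $(y_{1,1},y_{2,[1,\ell]})$ of an impulse response. Extend this response by zero to negative times, and apply \eqref{eq_graph} to the windows ending at $1,\dots,\ell$ in turn. This gives $B=B^0+O(1/\tau)$.

\emph{Step 2: one state sequence explains the record.} Each column of $H-E$ has its own state sequence. Consecutive columns overlap in $\ell$ samples, where they differ by $O(1)$. The observability matrix of depth $\ell$ contains the identity as a submatrix. Hence the second state of one column and the first state of the next differ by $O(1)$. Taking the first state of every column, followed by the remaining states of the last column, we obtain $x_t=(s_t,v_t)$ with
\begin{equation}
x_{t+1}=Ax_t+Bu^d_t+O(1),\quad y^d_t=Cx_t+O(1)\label{eq_glue}
\end{equation}
along the whole record.

\emph{Step 3: the large signals give a factorization.} Write the block of $A$ from $v$ to $s$ as $\tau^{-1}\hat h^\top$, the block of $B$ from $u_2$ to $v$ as $\tau^{-1}\hat b$, and the first row of $B$ as $(\tau^{-1}\beta_1,\tau^{-2}\beta_2)$. By Step~1, $\hat h,\hat b=O(1)$. We use $\approx$ for equality up to $O(1/\tau)$.

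By \eqref{eq_glue}, $s_t=y^d_{1,t}+O(1)=O(\tau)$. The first column of $H-E$ gives $v_0=\tau^2e_r+O(1)$. Induction on \eqref{eq_glue} then gives $v_t=O(\tau^2)$ and
\[
v_{t+1}=Jv_t+e_\ell u^d_{1,t}+\tau^{-1}\hat b\,u^d_{2,t}+O(\tau).
\]
Consequently,
\begin{equation}
\frac{v_t}{\tau^2}\approx
\begin{cases}
J^te_r, & t\leq t_1,\\
J^{t-t_1-1}\hat b, & t_1<t\leq t_2,\\
J^{t-t_1-1}\hat b+J^{t-t_2-1}e_\ell, & t>t_2.
\end{cases}\label{eq_v}
\end{equation}
The first row of the state equation in \eqref{eq_glue} reads
\begin{equation}
\frac{y^d_{1,t+1}-y^d_{1,t}}{\tau}\approx\hat h^\top\frac{v_t}{\tau^2}+\beta_1\frac{u^d_{1,t}}{\tau^2}+\beta_2\frac{u^d_{2,t}}{\tau^3}.\label{eq_inc}
\end{equation}
We now compare \eqref{eq_v}--\eqref{eq_inc} with \eqref{eq_data1}--\eqref{eq_data2}.
\begin{itemize}
\item The times $0\leq t<r$ give $\hat h_j\approx0$ for $j\leq r$.
\item The time $t_1$ gives $\beta_2\approx0$.
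\item For $t\geq t_2$, only the first $r$ entries of $J^{t-t_1-1}\hat b$ can be nonzero, so this vector contributes $O(1/\tau)$ to \eqref{eq_inc}. The time $t_2$ thus gives $\beta_1\approx0$.
\item The times $t_2+1+i$, $0\leq i\leq k+1$, determine $\hat h_{\ell-i}$. They give $\hat h_j\approx0$ for $j>c$, $\hat h_c\approx1$ and $\hat h_{c-1}\approx\rho$.
\item The samples $y^d_{2,t_1+j}=0$ give $\hat b_j\approx0$ for $1\leq j<c$.
\item The times $t_1+1+i$, $0\leq i\leq2k$, give $\hat h^\top J^i\hat b\approx\pi_i$.
\end{itemize}
Let $\hat g=\sum_{i=0}^k\hat h_{c-i}q^i$ and $\hat f=\sum_{i=0}^k\hat b_{c+i}q^i$. Since $c-k=r+1$ and $c+k=\ell$, these relations imply, coefficientwise,
\begin{equation}
\hat g\hat f\approx\pi,\qquad\hat g_0\approx1,\qquad\hat g_1\approx\rho.\label{eq_fact}
\end{equation}

\emph{Step 4: the factorization comes from a solution.} By \eqref{eq_fact}, $\hat f_0\approx1$. Write
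\[
\hat g=\hat g_0\prod_{i=1}^k(1+\alpha_iq),\qquad\hat f=\hat f_0\prod_{i=k+1}^{2k}(1+\alpha_iq),
\]
with $\alpha_i\in\mathbb{C}$, possibly zero. Then $\prod_i(z+\alpha_i)\approx z^k\prod_i(z+a_i)$. By Lemma~\ref{lem_roots}, the $\alpha_i$ can be paired with $a_1,\dots,a_k$ and $k$ zeros, with errors $O(\eta)$. Let $S$ index those $a_i$ that are paired with one of $\alpha_1,\dots,\alpha_k$. Then $\hat g=g_S+O(\eta)$ and $\hat f=f_S+O(\eta)$. The linear coefficient gives $\sum_{i\in S}a_i=\rho+O(\eta)$. Since the sum and $\rho$ are integers, $S$ is a solution for large $\tau$.

Finally, pass to the rescaled signals and the state $(\tau s,v)$. The blocks named in Step~3 become $\hat h^\top=h^\top+O(\eta)$, $\hat b=b+O(\eta)$ and $(\beta_1,\beta_2)\approx0$. All other entries remain within $O(1/\tau)$ of those of $\Sigma^0$. This proves (ii).
\end{proof}

We now show that the data are informative whenever all solutions agree on the sign of $g_S(1)$.

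\begin{lemma}\label{lem_inf}
Suppose that $g_S(1)$ has the same sign $\theta\in\{-1,1\}$ for all solutions $S$. For large $\tau$, the data are informative at level $\delta$.
\end{lemma}
\begin{proof}
Rescaling is a fixed change of coordinates in \eqref{eq_lyap}, so we work in the rescaled signals. We have $h^\top J^{2k+1}=0$ and $J^\ell=0$. By \eqref{eq_markov}, every trajectory of $\overline\Sigma_S$ on $[t-\ell,t]$ therefore satisfies
\begin{align*}
y_{1,t}&=y_{1,t-1}+\sum_{i=0}^k\big(g_iu_{1,t-k-2-i}+\pi_iu_{2,t-2-i}\big),\\
y_{2,t}&=u_{1,t-\ell}+\sum_{i=0}^kf_iu_{2,t-c-i}.
\end{align*}
Write this as $y_t=Z_S\xi_t$, and let $K$ describe the feedback
\begin{equation}
u_{1,t}=-\theta\kappa\,y_{1,t-1},\qquad u_{2,t}=0,\label{eq_gain}
\end{equation}
with $0<\kappa\leq1$. We construct a common Lyapunov function for the matrices $F+LZ_S+GK$.

Split $\xi_t$ into three blocks. The first contains the past values of $u_2$. The second contains $y_{1,t-1}$ and the past values of $u_1$. The third contains the remaining outputs. The matrices are then block lower triangular, and their first and third diagonal blocks are fixed nilpotent shifts.

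For the second diagonal block, use the coordinates $z=y_{1,t-1}$ and $\phi_i=z+u_{1,t-i}/(\theta\kappa)$, $1\leq i\leq\ell$. With
\[
\Delta=-\kappa|g_S(1)|z+\theta\kappa\sum_{i=0}^kg_i\phi_{k+2+i},
\]
this block acts as $z^+=z+\Delta$, $\phi_1^+=\Delta$ and $\phi_{i+1}^+=\phi_i+\Delta$. By \eqref{eq_at1}, the increment of $z^2+\sum_i(\ell+1-i)\phi_i^2$ is at most
\[
-2\kappa z^2-\|\phi\|^2+O\big(\kappa|z|\|\phi\|+\kappa\|\phi\|^2+\kappa^2z^2\big).
\]
By Young's inequality, this is at most $-\kappa(z^2+\|\phi\|^2)$ for some $\kappa$ with $1/\kappa=O(1)$, independent of $S$ and $\tau$.

The off-diagonal blocks are $O(1)$. Hence each block $\xi^{(i)}$ has a positive definite quadratic form, of norm $O(1)$ and independent of $S$, whose increment is at most $-\|\xi^{(i)}\|^2+O(\sum_{j<i}\|\xi^{(j)}\|^2)$. Adding the three forms with suitable weights gives $P\succ0$ with $P=O(1)$ such that, for every solution $S$, the increment of $\xi_t^\top P\xi_t$ is at most $-\|\xi_t\|^2$.

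Now take a trajectory on $[t-\ell,t]$ of a system in $\mathscr{S}(\delta)$, realized as in Lemma~\ref{lem_struct}(ii). Its observability matrix of depth $\ell$ has a submatrix $I+O(\eta)$, so $x_{t-\ell}=O(\|\xi_t\|)$. Comparing with the trajectory of $\overline\Sigma_S$ for the same initial state and inputs gives $y_t=Z_S\xi_t+O(\eta\|\xi_t\|)$. The increment is therefore at most $-(1-O(\eta))\|\xi_t\|^2$, which proves \eqref{eq_lyap} for large $\tau$.
\end{proof}

Conversely, the sign $\theta$ can be read off from any stabilizing LTI controller, without knowing $S$.

\begin{lemma}\label{lem_sign}
Let $1\notin S$, and let $\mathcal{A}_S$ be the closed-loop matrix of $\Sigma_S$ with a controller \eqref{eq_ctrl}. Then
\[
\det(I-\mathcal{A}_S)=g_S(1)\det(I-\mathcal{A}_\emptyset).
\]
If the controller stabilizes $\Sigma_S$, then $\det(I-\mathcal{A}_\emptyset)$ is nonzero and has the sign of $g_S(1)$.
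\end{lemma}
\begin{proof}
Consider the linear forms
\begin{gather*}
(I-A)x-Bu,\qquad(I-A_c)\zeta-B_cy,\\
u-C_c\zeta-D_cy,\qquad y-Cx
\end{gather*}
in $(x,\zeta,u,y)$, where $(A,B,C)=\Sigma_S$. The diagonal block belonging to $(u,y)$ is unit triangular. By the Schur complement formula, the coefficient matrix has determinant $\det(I-\mathcal{A}_S)$.

Eliminate $v$ instead, using the pivot $I-J$, which has determinant one. Only two of the remaining forms can depend on $S$. By \eqref{eq_markov}, they are
\[
-\tau^{-1}g_S(1)u_1-\tau^{-2}\pi(1)u_2,\qquad y_2-u_1-\tau^{-1}f_S(1)u_2.
\]
By \eqref{eq_at1}, $S$ enters only through the factor $g_S(1)$ in one row. Since $g_\emptyset=1$, the identity follows. The last claim holds because $\det(I-\mathcal{A}_S)>0$ for a real Schur stable matrix.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm_main}
Fix an integer $\nu\geq1$ and let $\gamma=2^{N^\nu}$. Problem~\ref{prob} is NP-hard for $m=p=2$ and $n=\ell+1$, where $\ell$ is an upper bound on the lag. This holds even if the input is noise-free and persistently exciting of order $\ell+n+1$.
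\end{theorem}
\begin{proof}
We reduce from \textsc{Subset Sum}, which is NP-complete \cite{Garey79}. Given positive integers $w_1,\dots,w_j$ and an integer $\omega$, it asks whether some of the $w_i$ sum to $\omega$. An instance is solvable if and only if one of its two \emph{successors} is, namely $w_2,\dots,w_j$ with target $\omega$ or with target $\omega-w_1$.

Construct the record \eqref{eq_data1}--\eqref{eq_data2} for
\[
(a_1,\dots,a_k)=(-1,-2w_1,2w_2,\dots,2w_j),
\]
with $\rho=2(\omega-w_1)$, $\varepsilon=4MN$ and $\delta=\gamma\varepsilon$. Since $N$ depends only on $k$, and does so linearly, $\Lambda$ is polynomial in the size of the instance. Hence a large $\tau$, and the record, can be written down in polynomial time.

Solutions $S$ containing the index $2$ correspond to solutions of the first successor, and they have $g_S(1)<0$. All other solutions correspond to solutions of the second successor, and they have $g_S(1)>0$.

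Suppose that an algorithm solves Problem~\ref{prob} in polynomial time. Run it on the record, stopping at its time bound. If it returns a controller with $\det(I-\mathcal{A}_\emptyset)<0$, pass to the first successor. Otherwise, pass to the second. This test takes polynomial time because $\Sigma_\emptyset$ is known explicitly.

If exactly one successor is solvable, Assumption~\ref{asmp} holds by Lemmas~\ref{lem_true}, \ref{lem_struct}(i) and~\ref{lem_inf}. The controller then stabilizes $\Sigma_S$ for a solution $S$. By Lemma~\ref{lem_sign}, we pass to the solvable successor. If both or neither are solvable, the choice does not matter. In all cases, the new instance is solvable exactly when the old one is. After $j$ rounds no numbers remain, and the instance is solvable if and only if the target is zero.
\end{proof}

\begin{remark}
\textbf{\textup{(I.)}} Theorem~\ref{thm_main} applies to every polynomial-time method, direct or indirect. Unless $\mathrm{P}=\mathrm{NP}$, each such method fails on some record that would remain informative under $2^{N^\nu}$ times more noise. This includes polynomial-time implementations of truncation and row selection \cite{Alsalti25}, of augmentation \cite{Li24}, and of subspace identification followed by model-based design.\\
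\textbf{\textup{(II.)}} The result does not rely on a pessimistic noise model. The actual noise is ordinary output noise, whereas informativity holds against all matrices $E$ with $\|E\|\leq\gamma\varepsilon$, with or without Hankel structure.\\
\textbf{\textup{(III.)}} One of the two explicit controllers \eqref{eq_gain} works whenever the record is informative. Only its sign is hard to compute.
\end{remark}

\section{Handling a known lag, random noise and related tasks}\label{sec_ext}
Throughout this section, $\gamma=2^{N^\nu}$ for a fixed $\nu$. We first show that the hardness is not caused by overestimating the lag.

\begin{theorem}\label{thm_lag}
Theorem~\ref{thm_main} also holds for $m=p=3$ and $n=2\ell+1$, with data-generating systems whose lag is exactly $\ell$.
\end{theorem}
\begin{proof}
Append to \eqref{eq_plant} the decoupled delay
\[
v'_{t+1}=Jv'_t+e_\ell u_{3,t},\qquad y_{3,t}=e_1^\top v'_t,\qquad v'_0=0.
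\]
Let $u^d_{3,12\ell}=y^d_{3,13\ell}=\tau^2$ be the only nonzero samples of the new channel. The enlarged system is minimal and has lag exactly $\ell$. The input remains persistently exciting of order $4\ell\geq\ell+n+1$. Lemmas~\ref{lem_true} and~\ref{lem_sign} carry over because the new channel is noise-free and independent of $S$.

In the proof of Lemma~\ref{lem_struct}, add $y_{3,[0,\ell-1]}$ to $\Pi w$ and to the state coordinates. The columns that start at $12\ell-j$ and $13\ell-j$ supply $\tau^2$ times the new basis vectors. Hence \eqref{eq_R} and Steps~1 and~2 hold as before.

In Step~3, define $\hat h',\hat b',\beta_3=O(1)$ for $(v',u_3)$ in the same way as $\hat h,\hat b,\beta_1$ for $(v,u_1)$. Both $v'_t$ and $u^d_{3,t}$ are $O(\tau^2)$, and they act on $v$ through coefficients $O(1/\tau)$. Thus \eqref{eq_v} is unchanged. The right-hand side of \eqref{eq_inc} gains the term $(\hat h'^\top v'_t+\beta_3u^d_{3,t})/\tau^2$. Here $v'_t/\tau^2\approx0$ for $t\leq12\ell$, and $v'_t/\tau^2\approx J^{t-12\ell-1}e_\ell$ for $12\ell<t\leq t_1$. The times $12\ell,\dots,13\ell$ therefore give $\beta_3\approx0$ and $\hat h'\approx0$. The new term is then $O(1/\tau)$ at all times, and the rest of the proof applies. The conclusion of Lemma~\ref{lem_struct}(ii) holds with an additional term $\hat b'u_2$ in the equation for $v'$.

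In the proof of Lemma~\ref{lem_inf}, set $u_3=0$. Place the past values of $u_3$ in the first block and those of $y_3$ in the third. The vector $\hat b'$ then appears only in an off-diagonal block. Since $P$ depends on these blocks only through a bound on their norm, Lemma~\ref{lem_inf} holds as well. The reduction is unchanged.
\end{proof}

The noise in Lemma~\ref{lem_true} depends on the system. The next result shows that this is not essential.

\begin{corollary}
Let $m=p=2$, and let the entries of the output noise be independent and uniformly distributed on a known, finite, equally spaced set that is symmetric about zero. Suppose that a randomized polynomial-time algorithm returns a stabilizing LTI controller with probability at least $2/3$ whenever Assumption~\ref{asmp} holds for every noise realization. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}
\begin{proof}
Let $\Omega=100MN$, $\varepsilon=2\Omega N$ and $\delta=(\gamma+2)\varepsilon$, and draw the noise from $\tau^{-1}\mathbb{Z}\cap[-\Omega,\Omega]$. Suppose that exactly one successor is solvable, and let $S$ be a solution.

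Adding this noise to the response of $\Sigma_S$ in Lemma~\ref{lem_true} gives a Hankel matrix within $2\varepsilon$ of the matrix $H$ of \eqref{eq_data1}--\eqref{eq_data2}. Every system consistent with it at level $\gamma\varepsilon$ thus lies in $\mathscr{S}(\delta)$. Assumption~\ref{asmp} follows from Lemmas~\ref{lem_struct}(i) and~\ref{lem_inf}.

The reduction does not know $S$, so it adds the noise to $y^d$ instead. This shifts each of the $2N$ entries by a multiple of $1/\tau$ of modulus at most $2M$. The two distributions therefore have total variation distance at most $2NM/\Omega=0.02$. Each run selects the solvable successor with probability above $0.64$. A majority vote over polynomially many runs in each round completes the reduction.
\end{proof}

Finally, we consider two related tasks. The first is to test informativity \cite{vanWaarde20}. The second is approximate modelling in the sense of \cite{Willems87}, that is, fitting a system of given order to a record.

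\begin{corollary}
Let $m=p=2$.
\begin{itemize}
\item[(i)] Among records satisfying Assumption~\ref{asmp}(a),(b), it is NP-hard to distinguish those that are informative at level $\gamma\varepsilon$ from those for which no LTI controller stabilizes all minimal systems in $\mathscr{S}(\varepsilon)$.
\item[(ii)] Let the misfit be the infimum of the Euclidean distances between a record and the trajectories of systems \eqref{eq_sys} of order $n$. It is NP-hard to distinguish misfit at most $\varepsilon$ from misfit at least $\gamma\varepsilon$. The same holds if only the outputs may be adjusted.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Given $w_2,\dots,w_j$ and a target $\omega>0$, use the record in the proof of Theorem~\ref{thm_main} with $w_1=\omega$. Then $S=\emptyset$ is a solution, and $g_\emptyset(1)=1$. If the given instance is unsolvable, Lemma~\ref{lem_inf} applies. Otherwise there is also a solution with $g_S(1)<0$. By Lemma~\ref{lem_sign}, no LTI controller stabilizes both $\Sigma_S$ and $\Sigma_\emptyset$.

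(ii) Take $(a_1,\dots,a_k)=(-1,2w_1,\dots,2w_j)$, $\rho=2\omega$, $\varepsilon=4MN$ and $\delta=N\gamma\varepsilon$. If a solution exists, Lemma~\ref{lem_true} gives an output error of norm at most $\varepsilon$. Conversely, a trajectory within distance $\gamma\varepsilon$ of the record changes $H$ by at most $\sqrt{\ell+1}\,\gamma\varepsilon\leq\delta$. Then $\mathscr{S}(\delta)\neq\emptyset$, and a solution exists by Lemma~\ref{lem_struct}(ii).
\end{proof}

\section{Example}\label{sec_ex}
We illustrate the construction on an instance that can be checked by hand. Let $(a_1,\dots,a_4)=(-1,-2,4,6)$. Then $\ell=22$, $n=23$, $N=370$ and
\[
\pi(q)=1+7q-4q^2-52q^3+48q^4.
\]
For a common large $\tau$, the records with $\rho\in\{4,6,8,10\}$ differ only in the last sample of $y_1$. Their solutions are as follows.
\begin{center}
\begin{tabular}{c|c|c}
$\rho$ & $g_S(q)$ & $g_S(1)$\\ \hline
$4$ & $1+4q$ or $(1-2q)(1+6q)$ & $5$ or $-7$\\
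$6$ & $1+6q$ & $7$\\
$8$ & $(1-2q)(1+4q)(1+6q)$ & $-35$\\
$10$ & $(1+4q)(1+6q)$ & $35$
\end{tabular}
\end{center}
All four records have the same matrix $\begin{bsmallmatrix}U_0\\ \Xi_0\end{bsmallmatrix}$, so neither its singular values nor a selection of its rows can tell them apart. For $\rho=4$, no LTI controller stabilizes both systems that explain the record. The other three records are informative. The feedback \eqref{eq_gain} needs $\theta=1$ for $\rho=6$ and $\rho=10$. The average of these two records is the record for $\rho=8$, which needs $\theta=-1$.

\section{Discussion and Conclusions}\label{sec_conc}
For exact data, the restriction $p\ell=n$ can be removed by linear algebra \cite{Alsalti25}. This note has shown that under measurement noise it is a computational boundary. If $p\ell=n$, a margin of two suffices to compute a stabilizing controller in polynomial time. If $p\ell>n$, even an exponential margin does not suffice in the worst case, unless $\mathrm{P}=\mathrm{NP}$. The reason is that the known order forces a product relation between entries of the transfer matrix. This relation determines quantities that lie below the noise in every individual measurement.

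The result has three limitations. It concerns a given record and LTI controllers, so it does not rule out designed experiments or adaptive controllers that gather more data. It is proved for the class of strictly proper systems. It also rests on \textsc{Subset Sum}, so the hard records, although of polynomial bit length, contain amplitudes of exponentially different sizes.

Efficient designs that are nearly lossless for $p\ell>n$ must therefore use assumptions beyond a gap in the singular values. Natural candidates are a polynomial bound on the dynamic range of the data, a single input, or a bounded difference $p\ell-n$. Whether any of these restores tractability is left for future work.

\end{document}
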